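# ENTROPY ESTIMATE FOR REGULARLY MONOTONE FUNCTIONS VIA DESCENT PATTERNS OF PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 41A46 (26A48, 05A05, 62G07)

Keywords: metric entropy, regularly monotone function, general $m$-monotone function, descent set

**Abstract**

We study the probability distribution functions on $[0,1]$ whose derivatives of all orders have prescribed signs. For every sign sequence and every $1\le p<\infty$, the $L_p$ metric entropy is determined up to constant factors, in terms of the number of permutations with a given descent set. The entropy can have order as small as $|\log\varepsilon|^2/\log|\log\varepsilon|$ or as large as $|\log\varepsilon|^3$, but it never has exact order $|\log\varepsilon|^\theta$ with $2<\theta<3$. The leading constant is found for all periodic and for almost all sign sequences.

## 1 Introduction

A statistician who assumes that a density is decreasing, or convex, is prescribing the sign of a derivative. The gain from such an assumption is measured by the metric entropy $\log N(\varepsilon,T,\|\cdot\|)$ of the resulting class $T$, where $N(\varepsilon,T,\|\cdot\|)$ is the least number of open balls of radius $\varepsilon$ that cover $T$.

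Gao (2008) proved that the distribution functions on $[0,1]$ with an $m$-monotone density have $L_2$ entropy of order $\varepsilon^{-1/(m+1)}$; see Gao and Wellner (2009) for related bracketing bounds. In his closing remarks, Gao introduced the general $m$-monotone classes, in which the signs of the derivatives are chosen freely, and observed that every choice gives the same order. In this paper we ask whether the signs remain irrelevant when all of them are prescribed. They do not, and we find how the entropy depends on them.

A *pattern* is a sequence $\sigma=(\sigma_k)_{k\ge1}$ of signs $\pm1$ with $\sigma_1=1$. Let $\mathcal M_\sigma$ be the class of continuous functions $F$ on $[0,1]$, infinitely differentiable on $(0,1)$, such that
$$F(0)=0,\qquad F(1)=1,\qquad \sigma_kF^{(k)}\ge0\quad\text{for all }k\ge1 .$$
Functions whose derivatives each keep one sign are called *regularly monotone*. Bernstein (1926) proved that they are analytic; Boas (1971) surveys their theory.

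We call $k\ge2$ a *turn* of $\sigma$ if $\sigma_{k+1}=-\sigma_{k-1}$. Completely monotone densities have a pattern without turns, while in the pattern of $\sin(\pi x/2)$ every $k\ge2$ is a turn. Any subset of $\{2,3,\dots\}$ is the set of turns of some pattern.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put
$$A_n=\{\text{for each }k<n:\ U_k>U_{k+1}\iff\sigma_k=\sigma_{k+1}\},\qquad \beta_n=n!\,\mathbb P(A_n),\qquad\beta_0=1 .$$
Thus $\beta_n$ counts the permutations of $\{1,\dots,n\}$ with descent set $\{k<n:\sigma_k=\sigma_{k+1}\}$. The turns are their peaks and valleys. We need only the following elementary facts.

**Lemma 1.1.** *(i) The sequence $\beta_n$ is non-decreasing, and $1\le\beta_n\le n!$.*

*(ii) If $s$ is a turn and $n\ge s$, then $\beta_n\ge\binom{n-1}{s-1}\beta_{s-1}$. In particular, $\beta_{2s}\ge2^{s-1}\beta_{s-1}$. If there is no turn in $(s,n)$, then also $\beta_n\le\binom n{s-1}\beta_{s-1}$.*

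*(iii) Cut $\{1,\dots,n\}$ into blocks by starting a new block at each turn. If the blocks have lengths $\lambda_j$, then $2^{-n}\le \mathbb P(A_n)\prod_j\lambda_j!\le1$.*

*Proof.* For (i), extend a permutation by appending a new largest or smallest entry.

For (ii), put $n$ at position $s$ if it is a peak, and $1$ if it is a valley. Any $s-1$ of the other values can be arranged to its left in $\beta_{s-1}$ ways, and the rest to its right in at least one way. If there is no turn in $(s,n)$, the entries at $s,\dots,n$ are monotone, so the first $s-1$ entries determine the permutation.

For (iii), $A_n$ forces the $U_i$ to be monotone on each block, in alternating directions. Conversely, $A_n$ occurs if, in addition, the increasing blocks lie in $[0,1/2)$ and the decreasing blocks lie in $(1/2,1]$. $\square$

For $1\le p\le\infty$ and small $\varepsilon>0$, write
$$L=\log\frac1\varepsilon,\qquad w_n=\frac1{\varepsilon\, n^{1/p}\beta_n},\qquad \ell_n=\max(\log w_n,0),\qquad h=\min\{n\ge1:\ell_n\le n\},$$
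and
$$\Phi=\sum_{1\le n<h}\ell_n+\frac1{\pi^2}\sum_{n\ge h}\frac{\ell_n^2}{n}.$$
We abbreviate $N(\varepsilon,\mathcal M_\sigma,\|\cdot\|_p)$ to $N(\varepsilon)$. As $\varepsilon\to0^+$, $a\asymp b$ means that $a/b$ and $b/a$ stay bounded, and $a\sim b$ means that $a/b\to1$. The main result covers all patterns at once.

**Theorem 1.2.** Let $1\le p\le\infty$. If $p=\infty$, assume that $\sigma$ has a turn. Then, for small $\varepsilon$,
$$\log N(\varepsilon)\asymp\Phi\qquad\text{and}\qquad\log N(\varepsilon)=\Phi+O\big(h^2+\sqrt{L\Phi}\,\log L\big).$$
In particular, $\log N(\varepsilon)\sim\Phi$ whenever $h^2=o(\Phi)$. The implied constants and the threshold for $\varepsilon$ depend only on $p$ if $p<\infty$, and only on the first turn if $p=\infty$.

The possible rates have the following structure.

**Theorem 1.3.** Under the assumptions of Theorem 1.2:

(i) If $\sigma$ has finitely many turns and $s$ is the last one ($s=1$ if there is none), then
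$$\log N(\varepsilon)\sim\frac{L^3}{3\pi^2(s-1+1/p)}.$$

(ii) If $\sigma$ has infinitely many turns, then $\log N(\varepsilon)=o(L^3)$ and $\liminf L^{-2}\log N(\varepsilon)<\infty$.

(iii) Let $2<\theta<3$. No pattern has $\log N(\varepsilon)\asymp L^\theta$, but some pattern has $0<\limsup L^{-\theta}\log N(\varepsilon)<\infty$.

(iv) $\log N(\varepsilon)=o(L^2)$ if and only if every member of $\mathcal M_\sigma$ extends to an entire function.

(v) For every pattern, $\log N(\varepsilon)\ge(1-o(1))\,L^2/(2\log L)$.

A typical pattern attains the bound in (v), and in that case we can go two terms further.

**Theorem 1.4.** Suppose that $\mathbb P(A_n)^{1/n}\to\gamma>0$. Then for $1\le p\le\infty$,
$$\log N(\varepsilon)=\frac{L^2}{2\log L-2\log\log L+2\log(4\gamma)-3+o(1)},$$
and the same formula holds for the bracketing entropy. The hypothesis holds for every periodic pattern with a turn. It also holds almost surely, with a non-random $\gamma$, if $\sigma_2,\sigma_3,\dots$ are independent fair signs.

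The closest earlier result is that of Gao, Li and Wellner (2010), who found the order $L^3$, in $L_2[0,1]$, for completely monotone functions on the half-line that are bounded by 1. This corresponds to a pattern without turns. For related operators between Hilbert spaces and their Gaussian processes, a constant of the same form as in Theorem 1.3(i) appears in Karol' and Nazarov (2010) and Aurzada et al. (2013), where it comes from the spectral asymptotics of Laptev (1974). The orders $L^2$ and $L^2/\log L$ are familiar for balls of analytic and entire functions (Kolmogorov and Tihomirov (1961), Allard and Bölcskei (2024)). We know of no earlier study of how the entropy depends on the pattern.

## 2 A Decomposition

Put $x_0=0$. For $k\ge1$, put $x_k=0$ if $\sigma_k=\sigma_{k+1}$ and $x_k=1$ otherwise. Then $k\ge2$ is a turn exactly when $x_k\ne x_{k-1}$. Let
$$I_0g(x)=\int_0^xg,\qquad I_1g(x)=\int_x^1g,\qquad T_n=I_{x_0}\cdots I_{x_{n-1}}.$$
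Writing out the iterated integral gives $T_ng(x)=\mathbb E[g(U_n);A_n,\,U_1\le x]$ for $g\ge0$. Define
$$P_n(x)=\mathbb P(U_1\le x\mid A_n)=\frac{n!}{\beta_n}T_n1(x).$$
This polynomial has degree $n$ and leading coefficient $\pm1/\beta_n$. It belongs to $\mathcal M_\sigma$, because $\sigma_k(T_n1)^{(k)}=I_{x_k}\cdots I_{x_{n-1}}1\ge0$ for $1\le k\le n$.

The next lemma is classical in substance. Formula (1) is the Abel–Goncharov expansion, see Sendov (1958) and Rakestraw (1972), and bounds of the type (2) go back to Bernstein.

**Lemma 2.1.** *Let $F\in\mathcal M_\sigma$, $g_k=\sigma_kF^{(k)}$ and $a_k=g_k(x_k)\beta_k/k!$, where $g_k(x_k)$ is a one-sided limit. For $n\ge1$ and $0<x<1$,*
$$F=\sum_{k=1}^{n-1}a_kP_k+T_ng_n,\qquad \sum_{k=1}^{n-1}a_k+\mathbb E[g_n(U_n);A_n]=1,\tag{1}$$
$$g_n(x)\le\frac{n!}{\beta_n}\,(1-|x-x_n|)^{-n}.\tag{2}$$

*Proof.* The function $g_k$ is non-negative and monotone, with its infimum at $x_k$. Hence $g_k=g_k(x_k)+I_{x_k}g_{k+1}$. Iterating from $F=I_0g_1$, and then setting $x=1$, gives (1).

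On the interval $V$ between $x$ and $1-x_n$ we have $g_n\ge g_n(x)$. Moreover, $\mathbb P(A_n;\,U_1,\dots,U_n\in V)=|V|^n\beta_n/n!$. So (2) follows from (1). $\square$

We now cut the expansion at a given index and at the next turn.

**Theorem 2.2.** Let $H\ge1$ be an integer, let $t\le\infty$ be the first turn larger than $H$, and put $y=|x-x_H|$. Every $F\in\mathcal M_\sigma$ can be written as
$$F=\sum_{n=0}^{H-1}c_n(2y-1)^n\pm\Big(\sum_{H\le k<t}\frac{a_k}{\beta_k}y^k+\frac{R(y)}{\beta_{t-1}}\Big),\tag{3}$$
where $|c_n|\le3/\beta_n$, $a_k\ge0$ and $\sum a_k\le1$. The last term is absent if $t=\infty$. If $t<\infty$, then
$$0\le R^{(j)}(y)\le t^jy^{t-1-j},\qquad 0\le j\le t-1,\tag{4}$$
and $g_H/y^{t-H}$ is non-increasing in $y$.

*Proof.* We regard all functions as functions of $y$, and let $J$ denote integration in $y$ from $0$. Since $x_H=\dots=x_{t-1}$, we have $dg_k/dy=g_{k+1}$ for $H\le k<t$. Therefore
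$$W=\sum_{H\le k<t}\frac{a_k}{\beta_k}y^k+J^tg_t$$
satisfies $W^{(H)}=g_H$. For $t=\infty$ we omit the last term and use Bernstein's theorem that a function with all derivatives non-negative on $[0,1)$ is the sum of its Taylor series at $0$ (Widder (1941), Chapter IV). Thus, for a suitable sign, $F\mp W$ is a polynomial of degree less than $H$.

Suppose $t<\infty$, and let $R=\beta_{t-1}J^tg_t$ and $Y_i=|U_i-x_H|$. The event $A_t$ contains $A_{t-1}\cap\{Y_t<\min_{i<t}Y_i\}$. Hence (1) gives
$$1\ge\frac{\beta_{t-1}}{(t-1)!}\int_0^1g_t(y)(1-y)^{t-1}dy=R(1).$$
Since $Jg_t$ is non-decreasing, so is $y^{1-t}J^{t-1}(Jg_t)$. Thus $R(y)\le y^{t-1}$.

Because $t$ is a turn, $g_t$ is non-increasing in $y$, so $yg_t\le Jg_t$. Repeated integration gives
$$yJ^{k-1}g_t\le kJ^kg_t,\qquad k\ge1.$$
Consequently $R^{(j)}\le(t/y)^jR$, which proves (4). Applying the same inequality to the last term of $W^{(H)}$ shows that $yg_H'\le(t-H)g_H$, so $g_H/y^{t-H}$ is non-increasing.

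Finally, for any $t\le\infty$ we have $W(1)\le2/\beta_H$, and $W^{(j)}\ge0$ for $j\le H$. Taylor's formula at $1/2$ gives $2^{-n}W^{(n)}(1/2)/n!\le2/\beta_H$ for $n<H$. By (2), $2^{-n}|F^{(n)}(1/2)|/n!\le1/\beta_n$. Hence $|c_n|\le3/\beta_n$. $\square$

In the same notation, $\sigma_HP_k^{(H)}=(k!/\beta_k)J^{k-H}1$ for $H\le k<t$. Therefore
$$P_k=\pm y^k/\beta_k+\text{a polynomial of degree less than }H,\qquad H\le k<t.\tag{5}$$

## 3 Proof of the Main Results

Throughout, $\varepsilon$ is small. The sequence $\ell_n$ is non-increasing, so $\ell_n>h-1$ for $n<h$ and $\ell_n\le h$ for $n\ge h$. From $\ell_n\le L$ and $h\ge\ell_h\ge L-(h+1)\log h$ we obtain
$$\frac L{2\log L}\le h\le L+1,\qquad\Phi\ge(h-1)^2.\tag{6}$$
We put
$$H=30h,\qquad\Delta=h^2+\sqrt{L\Phi}\,\log L,$$
and take $t$ and $y$ as in Theorem 2.2.

There is an integer $K\ge H$ with $\log K=O(L)$ such that $w_n\le L^{-4}$ for $n>K$. For $p<\infty$ this is clear. For $p=\infty$, Lemma 1.1(ii) gives $\beta_n\ge n-1$ beyond the first turn. In particular, $\Phi=O(L^3)$.

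As is customary for Müntz systems (see Borwein and Erdélyi (1995)), we work with Blaschke products. For a finite set $S\subset(0,\infty)$ and $b>0$, let
$$B_S(z)=\prod_{a\in S}\frac{z-a}{z+a},$$
and let $E_{S,b}$ be the function on $(0,\infty)$ with Laplace transform $B_S(z)/(z+b)$.

**Lemma 3.1.** *For $1\le q\le\infty$, $\ \|E_{S,b}\|_{L_q(0,\infty)}\le(1+\pi|S|)\,b^{-1/q}$.*

*Proof.* We use Hardy's inequality (Duren (1970), Chapter 11): if the Laplace transform $G$ of $g$ belongs to the Hardy space $H^1$ of the right half-plane, then
$$\int_0^\infty|g(\tau)|\,\frac{d\tau}\tau\le\frac12\int_{\mathbb R}|G(i\xi)|\,d\xi.$$
Let $v$ have Laplace transform $B_S-1$. Then $-\tau v(\tau)$ has transform $B_S'$, and $|B_S'(i\xi)|\le\sum_{a\in S}2a/(a^2+\xi^2)$. Hence $\|v\|_1\le\pi|S|$. Now apply Young's inequality to $E_{S,b}=e^{-b\tau}+v*e^{-b\tau}$. $\square$

### The upper bound in Theorem 1.2

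We approximate each of the three parts of (3) to within $\varepsilon/4$.

*The polynomial.* Round each $c_n$ towards zero to a multiple of $\varepsilon/(4H)$. There are at most $25He^L$ outcomes for $n=0$, and at most $25H^2e^{\ell_n}$ for $n\ge1$. By (6), the logarithm of the total number is at most
$$\sum_{1\le n<h}\ell_n+O(h^2).$$

*The remainder.* Let $t<\infty$ and $r(v)=R(1-v/t)$ for $0\le v\le t$. By (4), $0\le r(v)\le e^{-v/2}$, and $|r^{(j)}|\le1$ for $j\le H$.

On $[4h,t]$ replace $r$ by $0$. On $[0,4h]$ replace it by its Taylor polynomial of degree $H-1$ at $0$, with each $r^{(j)}(0)$ rounded towards zero to a multiple of $e^{-H}$. The pointwise error on $[0,4h]$ is at most
$$(4h)^H/H!+e^{4h-H}\le2e^{-26h}.$$
So the error in $L_p(0,t)$ is at most $3e^{-2h}$. The corresponding error for $R/\beta_{t-1}$ in $L_p[0,1]$ is at most
$$3e^{-2h}t^{-1/p}/\beta_{t-1}\le3e^{-2h}w_{t-1}\,\varepsilon\le3e^{-h}\varepsilon .$$
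The number of approximants is at most $(3e^H)^H=e^{O(h^2)}$.

*The power series.* We select exponents greedily, in the manner of Leja points. Let $S_0=\emptyset$ and
$$d_j=\max_{k\ge H}\,w_k|B_{S_{j-1}}(k)|,$$
the maximum being over integers. As long as $d_j>L^{-4}$, choose a maximizer $k_j$ and put $S_j=S_{j-1}\cup\{k_j\}$. The $k_j$ are distinct and at most $K$, so the process stops after some number $D\ge0$ of choices. We claim that
$$\sum_{j=1}^D\log(L^8d_j)\le\frac1{\pi^2}\sum_{k\ge H}\frac{\ell_k^2}k+O(\Delta).\tag{7}$$

To prove this, let
$$\Gamma(u)=2\sum_{i\le L,\ i\text{ odd}}\frac{e^{-i|u|}}{i}.$$
The full series has sum $\log\coth(|u|/2)$. Hence $|k-k'|/(k+k')\le e^{-\Gamma(\log k-\log k')}$. Also $\Gamma(0)\le2\log L$, and $c:=\int_{\mathbb R}\Gamma=\pi^2/2-O(1/L)$. Since each $e^{-i|u|}$ is positive definite, the form
$$\langle\mu,\nu\rangle=\iint\Gamma(u-v)\,d\mu(u)\,d\nu(v)$$
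is positive semidefinite on finite signed measures.

Let $\nu$ be the sum of unit masses at the points $\log k_j$. Let $\phi=\ell_k+9\log L$ on $[\log k,\log(k+1))$ for $H\le k\le K$, and $\phi=0$ elsewhere. Then $\phi\le2h$, and
$$\sum_{j=1}^D\log(L^8d_j)\le\int\phi\,d\nu-\tfrac12\langle\nu,\nu\rangle .$$

For $0\le\xi<\max\phi$, the set $V_\xi=\{\phi>\xi\}$ is an interval. Let $V_\xi'$ be the union of the two unit intervals adjacent to it. Since $2\int_v^{v+1}\Gamma\ge\int_v^\infty\Gamma$ for $v\ge0$, we have $\Gamma*(1_{V_\xi}+2\cdot1_{V'_\xi})\ge c$ on $V_\xi$. Integrating in $\xi$ gives
$$\Gamma*(\phi+\chi)\ge c\,\phi,\qquad\text{where }\chi=2\int_0^{\max\phi}1_{V_\xi'}\,d\xi .$$
Note that $0\le\chi\le4h$ and $\int\chi\le8h$. Let $\mu$ have density $(\phi+\chi)/c$. Positive semidefiniteness and Young's inequality give
$$\int\phi\,d\nu-\tfrac12\langle\nu,\nu\rangle\le\langle\mu,\nu\rangle-\tfrac12\langle\nu,\nu\rangle\le\tfrac12\langle\mu,\mu\rangle\le\frac{\|\phi+\chi\|_2^2}{2c}\le\frac{\|\phi\|_2^2+64h^2}{2c}.$$
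By the Cauchy–Schwarz inequality and $\log K=O(L)$,
$$\|\phi\|_2^2\le\sum_{k=H}^K\frac{(\ell_k+9\log L)^2}k\le\sum_{k\ge H}\frac{\ell_k^2}k+O\big(\sqrt{L\Phi}\log L+L\log^2L\big).$$
Both $L\log^2L$ and $\Phi/L$ are $O(\Delta)$, so (7) follows. Each term on its left is at least $4\log L$, so we also obtain $D=O(L^3)$.

Now put $y=e^{-\tau}$, and note that $\|f\|_{L_p[0,1]}\le\|f(e^{-\tau})\|_{L_p(0,\infty)}$. Apply the identity
$$\frac1{z+k}=\frac{2a}{k+a}\cdot\frac1{z+a}+\frac{k-a}{k+a}\cdot\frac{z-a}{z+a}\cdot\frac1{z+k}$$
successively with $a=k_1,\dots,k_D$, and invert the Laplace transform. With $f_j=k_j^{1/p}E_{S_{j-1},k_j}$, we get for $k\ge H$
$$\frac{e^{-k\tau}}{\varepsilon\beta_k}=\sum_{j=1}^Dw_kB_{S_{j-1}}(k)\frac{2k^{1/p}k_j^{1-1/p}}{k+k_j}\,f_j+w_kB_{S_D}(k)\,k^{1/p}E_{S_D,k}.$$
The coefficient of $f_j$ has modulus at most $2d_j$. By Lemma 3.1, $\|f_j\|_p\le1+\pi D$, and the last term has norm at most $(1+\pi D)L^{-4}$. The same bounds hold after summing against the $a_k$.

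Round the resulting coefficients towards zero to multiples of $L^{-7}$. This approximates $\sum a_ky^k/\beta_k$ to within
$$\varepsilon(1+\pi D)(L^{-4}+DL^{-7})=O(\varepsilon/L).$$
It uses at most $\prod_j(1+4L^7d_j)\le\prod_jL^8d_j$ functions. Combining the three parts with (7), we conclude that
$$\log N(\varepsilon)\le\Phi+O(\Delta).$$

### The lower bound in Theorem 1.2

Put $\kappa_{jn}=\log\frac{n+j+2}{|n-j|}$. For a finite set $Q$ of non-negative integers and a positive integer $n\notin Q$,
$$\operatorname{dist}_p\big(y^n,\operatorname{span}\{y^j:j\in Q\}\big)\ge\frac{n^{-1/p}}{13(|Q|+1)}\exp\Big(-\sum_{j\in Q}\kappa_{jn}\Big).\tag{8}$$
Indeed, the functional
$$f\mapsto\int_0^\infty e^{-\tau}f(e^{-\tau})E_{Q+1,\,n+1}(\tau)\,d\tau$$
annihilates $y^j$ for $j\in Q$, and takes the value $B_{Q+1}(n+1)/(2n+2)$ at $y^n$. By Lemma 3.1, its norm on $L_p[0,1]$ is at most $(1+\pi|Q|)(n+1)^{1/p-1}$. This gives (8).

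We need three estimates:
$$\sum_{j<n}\kappa_{jn}\le n\log4,\qquad\sum_{j<H}\kappa_{jn}\le\frac{6H^2}n\ \ (n\ge H),\qquad\sum_{j\ne n}\frac{\kappa_{jn}}{j+1}\le\frac{\pi^2}2.\tag{9}$$
The first sum equals $\log\binom{2n+1}n$. The second estimate follows from the first if $n<2H$, and from $\kappa_{jn}\le4H/n$ otherwise. For the third, the function $v^{-1}\log\frac{v+n+1}{|v-n-1|}$ increases on $(0,n+1)$, decreases on $(n+1,\infty)$, and has integral $\pi^2/2$.

Let $S\subset\{2,3,\dots\}$ be finite and non-empty. For $n\in S$, let $\delta_n$ be the distance from $P_n$ to the span of $P_1$ and the $P_j$ with $j\in S$, $j<n$. The functions
$$P_1+\sum_{n\in S}b_n(P_n-P_1),\qquad b_n\in[0,1/|S|]\cap(2\varepsilon/\delta_n)\mathbb Z,$$
belong to the convex set $\mathcal M_\sigma$. Any two are at least $2\varepsilon$ apart, as one sees from the largest index at which their coefficients differ. Hence
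$$\log N(\varepsilon)\ge\sum_{n\in S}\log\frac{\delta_n}{2|S|\varepsilon}.\tag{10}$$
Taking $S=\{2,\dots,M\}$ and using (8) with $Q=\{0,\dots,n-1\}$, we get
$$\log N(\varepsilon)\ge\sum_{n=2}^M(\log w_n-n\log4)-O(M\log M).\tag{11}$$

To capture the second sum in $\Phi$, we choose the exponents at random. Include each $n\in[H,t)$ in a set $S'$ independently, with probability
$$\rho_n=\frac{2\ell_n}{\pi^2(n+1)}<1.$$
Only finitely many $\rho_n$ are non-zero. Let $S=\{2,\dots,h-1\}\cup S'$ and $Z=H+|S'|$. For $n\in S'$, we bound $\delta_n$ by (5) and (8), with $Q=\{0,\dots,H-1\}\cup\{j\in S':j<n\}$. Then (9) and (10) give
$$\log N(\varepsilon)\ge\sum_{n=2}^{h-1}(\ell_n-n\log4)+\sum_{n\in S'}\Big(\ell_n-\frac{6H^2}n\Big)-\sum_{\substack{j,n\in S'\\ j<n}}\kappa_{jn}-Z\log(26Z^2).$$

We take expectations. Put $\Sigma=\sum_{H\le n<t}\ell_n^2/(n+1)$. Then $\sum\rho_n\ell_n=2\Sigma/\pi^2$ and $\sum\rho_nH^2/n=O(h^2)$. Using $2\ell_j\ell_n\le\ell_j^2+\ell_n^2$ and (9),
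$$\sum_{j<n}\rho_j\rho_n\kappa_{jn}\le\frac2{\pi^4}\sum_{H\le n<t}\frac{\ell_n^2}{n+1}\sum_{j\ne n}\frac{\kappa_{jn}}{j+1}\le\frac\Sigma{\pi^2}.$$
By the Cauchy–Schwarz inequality, $\mathbb EZ=O(h+\sqrt{L\Phi})$. Since $\operatorname{Var}Z\le\mathbb EZ$, Jensen's inequality for the size-biased law gives
$$\mathbb E[Z\log Z]\le\mathbb EZ\,\log(1+\mathbb EZ)=O(\Delta).$$
As $\ell_1=L=O(h^2)$, we arrive at
$$\log N(\varepsilon)\ge\sum_{1\le n<h}\ell_n+\frac\Sigma{\pi^2}-O(\Delta).$$

It remains to compare $\Sigma$ with $\sum_{n\ge h}\ell_n^2/n$. Replacing $n+1$ by $n$ and adding the terms $h\le n<H$ changes $\Sigma$ by $O(h^2)$. If $t<\infty$, Lemma 1.1(ii) gives $w_{2t}\le2^{1-t}w_{t-1}\le2^{-H}e^h<1$. Thus
$$\ell_n=0\quad\text{for }n\ge2t,\tag{12}$$
and the terms $n\ge t$ contribute at most $h^2$. This proves $\log N(\varepsilon)=\Phi+O(\Delta)$.

By (6), $h^2=O(\Phi)$ and $\sqrt{L\Phi}\log L=o(\Phi)$. So $\log N(\varepsilon)=O(\Phi)$ and $\Phi\le2\log N(\varepsilon)+O(h^2)$. Finally, (11) with $M=\lfloor h/2\rfloor$ gives $\log N(\varepsilon)\ge h^2/4$. Hence $\log N(\varepsilon)\asymp\Phi$, and Theorem 1.2 is proved. $\square$

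### Proof of Theorem 1.3

We will use the fact that each term of $\Phi$ is at most $L$.

(i) By Lemma 1.1(ii), $\beta_n\asymp n^{s-1}$; if there is no turn, $\beta_n=1$. So $\log w_n=L-\alpha\log n+O(1)$ with $\alpha=s-1+1/p>0$, and
$$\Phi\sim\frac1{\pi^2}\int_0^{L/\alpha}(L-\alpha u)^2du=\frac{L^3}{3\pi^2\alpha}.$$
Since $h=O(L)$, Theorem 1.2 gives the claim.

(ii) For every turn $s$, the lower bound in Lemma 1.1(ii) and the computation above give $\limsup\Phi/L^3\le1/(3\pi^2(s-1))$. Hence $\Phi=o(L^3)$.

Next, for a large turn $s$, choose $\varepsilon=1/\beta_{2s}$. Then $L\ge(s-1)\log2$, and $\ell_n=0$ for $n\ge2s$. So $\Phi\le2sL=O(L^2)$ along this sequence.

(iii) The first assertion follows from (i) and (ii). For the second, write $\theta=2+a/(1+a)$ with $a>0$. Take turns $s_{j+1}=\lceil\exp(s_j^a)\rceil$, with $s_1$ large.

Given $\varepsilon$, let $s\le H<t$ be consecutive turns. By (12) and Lemma 1.1(ii), $\ell_n$ vanishes if $n\ge2t$ or if $n-1\ge(s-1)e^{L/(s-1)}$. Since $s\le30h$,
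$$\Phi=O\Big(L^2\big(1+\min\{s^a,\,L/s\}\big)\Big)=O(L^\theta).$$

Conversely, for large consecutive turns $s<t$, choose $L=2s\log t\asymp s^{1+a}$. For $n\le t$, Lemma 1.1 gives $n^{1/p}\beta_n\le t^s$, so $\ell_n\ge L/2$. Hence
$$\Phi\ge\frac{L^2}{4\pi^2}\log\frac th\asymp L^\theta.$$

(iv) We show that both properties are equivalent to $\beta_n^{1/n}\to\infty$. If this holds, only $o(L)$ of the $\ell_n$ are non-zero, so $\Phi=o(L^2)$. Also, (2) shows that each $F$ is analytic on $(0,1)$ and that its Taylor series at $1/2$ has infinite radius of convergence.

Otherwise, $\log\beta_n\le Cn$ for some $C$ and infinitely many $n$. For such $n$, the choice $L=(C+3)n$ gives $\ell_n>n$, so $\Phi\ge n^2\asymp L^2$. Moreover, $F=\sum_{k\ge1}2^{-k}P_k$ belongs to $\mathcal M_\sigma$, since (2) justifies termwise differentiation. It satisfies $|F^{(n)}|/n!\ge2^{-n}/\beta_n$, so it is not entire.

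(v) Use (11) with $M=\lfloor L/\log L\rfloor$ and $\log w_n\ge L-(n+1)\log n$. $\square$

### Proof of Theorem 1.4

By the hypothesis and Lemma 1.1(iii), every block of $\{1,\dots,n\}$ has a length $\lambda$ with $\log\lambda!=O(n)$. So there are infinitely many turns, and the first turn $t>n$ satisfies $t-n=o(n)$.

Apply the last assertion of Theorem 2.2 with $n$ in place of $H$, and then (2) at $y=(t-n)/t$. Uniformly in $F\in\mathcal M_\sigma$,
$$\|F^{(n)}\|_\infty\le y^{-(t-n)}(1-y)^{-n}\frac{n!}{\beta_n}=e^{o(n)}\frac{n!}{\beta_n}.$$
By a classical estimate, the $n$th Chebyshev coefficient of $F$ on $[0,1]$ has modulus at most $2\cdot4^{-n}\|F^{(n)}\|_\infty/n!$. With $b=\log(4\gamma)-1$, Stirling's formula gives
$$\log(4^n\beta_n)=n\log n+bn+o(n).$$
Hence the coefficients are bounded by a non-increasing sequence $\eta_n=\exp(-n\log n-bn+o(n))$.

Discard the coefficients with $n>L$, and round the others towards zero to multiples of $\varepsilon/(6L)$. The uniform error is less than $\varepsilon$. The last index $M$ with $\eta_M\ge\varepsilon/(6L)$ satisfies $M\sim L/\log L$. Counting the outcomes, we see that $\log N(\varepsilon)$ is at most
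$$\sum_{n=1}^M(L-n\log n-bn)+o(M^2)=ML-\tfrac12M^2\big(\Theta+o(1)\big),\tag{13}$$
where $\Theta=\log L-\log\log L+b-\frac12$. This is at most $L^2/(2\Theta+o(1))$.

By (11), an expression of the form (13) is also a lower bound for any $M\sim L/\log L$. The choice $M=\lfloor L/\Theta\rfloor$ proves the formula. The number of brackets of $L_p$ size $\varepsilon$ needed to cover $\mathcal M_\sigma$ lies between $N(\varepsilon)$ and $N(\varepsilon/2,\mathcal M_\sigma,\|\cdot\|_\infty)$, so it obeys the same formula.

To verify the hypothesis, drop the comparison between $U_n$ and $U_{n+1}$. This gives $\mathbb P(A_{n+k})\le\mathbb P(A_n)\mathbb P(A_k')$, where $A_k'$ is defined by the shifted sequence $x_{n+1},x_{n+2},\dots$. For a periodic pattern, the limit $\gamma$ therefore exists by Fekete's lemma and the monotonicity of $\mathbb P(A_n)$. For random signs, $x_1,x_2,\dots$ are independent and identically distributed, so the limit exists and is constant by the subadditive ergodic theorem of Kingman (1968).

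Positivity of $\gamma$ follows from Lemma 1.1(iii). In the periodic case the block lengths are bounded. In the random case they are independent and geometric, and the law of large numbers applies to $\sum\log\lambda_j!$. $\square$

## 4 Some Remarks

Theorem 1.2 gives the exact constant for many further patterns. For example, let the turns be $\lfloor j^a\rfloor$, $j\ge2$, with $a\ge1$. Lemma 1.1(iii) gives $\log\beta_n\sim a^{-1}n\log n$. Hence $h\sim aL/\log L$, and
$$\log N(\varepsilon)\sim\frac{aL^2}{2\log L}.$$
So every constant allowed by Theorem 1.3(v) occurs.

The number $\gamma$ in Theorem 1.4 has been studied for its own sake. For the pattern of $\sin(\pi x/2)$, the $\beta_n$ count alternating permutations and $\gamma=2/\pi$. Luck (2014) computes $\gamma$ for periodic patterns, and reports the numerical value $-\log\gamma\approx0.80636$ for random ones.

The error term $h^2$ in Theorem 1.2 cannot be removed. Under the hypothesis of Theorem 1.4, the computation (13) applied to $\Phi$ gives the same formula with $\gamma$ in place of $4\gamma$. Hence $\Phi-\log N(\varepsilon)\sim h^2\log2$.

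When $h^2\asymp\Phi$, we obtain the order of the entropy but not its leading constant. This happens, for example, if the turns are the powers of $2$. Then $\log\beta_n\asymp n$ by Lemma 1.1, and $\log N(\varepsilon)\asymp L^2$.

Finally, we return to finite $m$. The upper bound in Theorem 1.2 used only the signs of $F',\dots,F^{(t+1)}$. So the same estimate holds for the larger class in which $\sigma_kF^{(k)}\ge0$ is required only for $k\le m+1$, provided that $\sigma$ has a turn in $(30h,m]$. For a periodic pattern with a turn, this covers all small $\varepsilon\ge m^{-cm}$, for some $c>0$. In that range the entropy of the general $m$-monotone class has order $L^2/\log L$, and the power law $\varepsilon^{-1/(m+1)}$ can set in only at smaller scales.
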